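# A SHORT PROOF OF CRAMÉR-TYPE LARGE DEVIATIONS FOR SAMPLES FROM A FINITE POPULATION

Claude

*Autonomous unpublished manuscript*

The large deviation theorems of Hu, Robinson and Wang for the mean and the Student $t$-statistic of a sample without replacement are given a common short proof, in their full range and with the same third-moment error. The effect of Studentization is controlled by splitting the population into two parts.

**1. Introduction and results.** Consider a population of real numbers $a_1,\dots,a_N$, not all equal, with mean $\mu$ and variance $\sigma^2=N^{-1}\sum_{k=1}^N(a_k-\mu)^2$. Draw $X_1,\dots,X_n$ from it at random without replacement, where $1\le n<N$, and put

$$S_n=\sum_{j=1}^nX_j,\qquad p=n/N,\qquad q=1-p,\qquad \omega_N^2=Npq,\qquad \beta_{3N}=E|X_1-\mu|^3/\sigma^3 .$$

For $n\ge2$, the Student statistic is

$$t_n=\sqrt n(\bar X-\mu)/(\hat\sigma\sqrt q),\qquad \bar X=S_n/n,\qquad \hat\sigma^2=\sum_{j=1}^n(X_j-\bar X)^2/(n-1).$$

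If $\hat\sigma=0$, we take $t_n=\pm\infty$ according to the sign of $\bar X-\mu$. Any value may be assigned to $0/0$.

The central limit theorem for $S_n$ is due to Erdős and Rényi [5]. Berry–Esseen bounds were given by Höglund [9] for $S_n$ and by Bloznelis [1] for $t_n$. The relative error of the approximation by the standard normal distribution function $\Phi$ was studied by Robinson [17], with constants depending on $p$. Hu, Robinson and Wang [10] removed this dependence and also treated $t_n$, in analogy with the self-normalized theorem of Jing, Shao and Wang [12]. They gave a further tail approximation for $S_n$ in [11]. Stein's method yields related results for combinatorial sums (see [2, 14]), but with errors that involve a bound on the summands in place of $\beta_{3N}$.

The proof in [10] is long. It uses the bounds of [1] and [9], an inequality from [3] and several arguments from [12], and it defers its Berry–Esseen bound for the conjugate distribution and three further lemmas to a technical report. Our purpose is to give a short and complete proof. The theorems below are those of [10], with the same numbers.

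THEOREM 1.1. *For some absolute constant $A>0$ and all $0\le x\le A^{-1}\omega_N\sigma/\max_k|a_k-\mu|$,*

$$\left|\log\frac{P(S_n-n\mu\ge x\sigma\omega_N)}{1-\Phi(x)}\right|\le A(1+x)^3\beta_{3N}/\omega_N. \tag{1.1}$$

THEOREM 1.2. *If also $x\le A^{-1}(\omega_N/\beta_{3N})^{1/3}$, then both*

$$\frac{P(S_n-n\mu\ge x\sigma\omega_N)}{1-\Phi(x)}\qquad\text{and}\qquad\frac{P(S_n-n\mu\le -x\sigma\omega_N)}{\Phi(-x)}$$

*equal $1+O((1+x)^3\beta_{3N}/\omega_N)$, with an absolute implied constant.*

THEOREM 1.3. *For some absolute constant $A>0$ and all $0\le x\le A^{-1}\omega_N\sigma/\max_k|a_k-\mu|$,*

$$\left|\log\frac{P(t_n\ge x)}{1-\Phi(x)}\right|\le A(1+x)^3\beta_{3N}/\omega_N. \tag{1.2}$$

REMARK 1.1. The main simplification is inequality (2.7) below. We split the population into two parts, each of which makes the linear statistic spread out. Studentization produces a quadratic remainder, which is dominated by the contribution of one of the parts, and we condition on that part. This replaces Sections 4 and 5 of [10]. We also center the conjugate distribution exactly at the threshold, so that one formula gives the upper and lower bounds, for small and large $x$ alike.

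REMARK 1.2. Several ingredients are borrowed. The representation by conditioned Bernoulli variables and its Fourier formula come from [5]; for unequal probabilities see Hájek [7]. The conjugate measure is that of [10, 17], and (2.6) is the counterpart of Theorem 3.1 of [10]. We prove (2.6) by a differential equation for the characteristic function, in the manner of Tikhomirov [20]; for related conditional bounds see [13, 16]. The square root is linearized as in [10, 12]. Shao and Zhou [19] bounded a remainder by a randomized concentration inequality under the conjugate measure, for independent variables and by Stein's method. A random selection of indices also occurs in Lemma 5.3 of [10], where it serves to estimate the characteristic function of a quadratic statistic. Apart from standard facts, we quote only two inequalities of Esseen and the moment inequalities of Hoeffding and Rosenthal, each stated where it is used.

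Section 2 reduces the theorems to two propositions, which are proved in Sections 3 and 4. The letter $A$ stands for a positive absolute constant that may change from line to line, and the constants in $O(\cdot)$ are absolute. Unmarked sums and products run over $k=1,\dots,N$.

**2. Proofs of theorems.** We may take $\mu=0$ and $\sigma=1$. Write

$$\omega=\omega_N,\qquad \delta=\beta_{3N}/\omega,\qquad M=\max_k|a_k|,$$

so that $1\le\beta_{3N}\le M$ and $\omega^2=nq\le n$. For $\gamma\in\{0,1\}$, let

$$W=S_n/\omega,\qquad U=\frac\gamma n\sum_{j=1}^n(X_j^2-1).$$

Let $\psi(t)=e^{t^2/2}(1-\Phi(t))=\int_0^\infty e^{-tz}\,d\Phi(z)$. The standard bounds $t\le\Phi'(t)/(1-\Phi(t))\le1+t$ give, for $t\ge0$,

$$|(\log(1-\Phi))'(t)|\le1+t,\qquad |(\log\psi)'(t)|\le1,\qquad 1/\psi(t)\le A(1+t). \tag{2.1}$$

PROPOSITION 2.1. *There is an absolute constant $\eta\in(0,1)$ such that, for $\gamma\in\{0,1\}$ and $0\le x\le\eta\omega/M$,*

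$$P(W>x\sqrt{1+U})\ge(1-\Phi(x))e^{-A(1+x)^3\delta}, \tag{2.2}$$

$$P(W\ge x\sqrt{1+U})\le(1-\Phi(x))e^{A(1+x)^3\delta}. \tag{2.3}$$

PROOF OF THEOREM 1.1. Take $\gamma=0$ in Proposition 2.1. □

PROOF OF THEOREM 1.2. Assume $A\ge1$. If $\delta\le1$, then $(1+x)^3\delta\le8$, and we exponentiate (1.1). If $\delta>1$, then $x\le1$, so the first ratio is bounded and the claim is trivial. For the second ratio, change the sign of every $a_k$. □

PROOF OF THEOREM 1.3. Take $\gamma=1$ and $0\le x\le\eta\omega/(2M)$. We have $t_n=W/\hat\sigma$ and $(n-1)\hat\sigma^2=n(1+U)-qW^2$. With $x_0=x\{1+(qx^2-1)/n\}^{-1/2}$, it follows that $W^2-x^2\hat\sigma^2$ is a positive multiple of $W^2-x_0^2(1+U)$. Hence, as in [4],

$$\{W>x_0\sqrt{1+U}\}\subset\{t_n\ge x\}\subset\{W\ge x_0\sqrt{1+U}\}. \tag{2.4}$$

Since $n\ge2$ and $x/n\le1/\omega\le\delta$,

$$x_0\le2x,\qquad |x_0-x|\le2x(1+x^2)/n\le2(1+x^2)\delta .$$

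By (2.1), $1-\Phi(x_0)=(1-\Phi(x))e^{O((1+x)^3\delta)}$. Now apply Proposition 2.1 at $x_0$ to the outer events in (2.4). □

Proposition 2.1 rests on the following result. Let $\varepsilon_1,\dots,\varepsilon_N$ be independent Bernoulli variables with means $p_k\in(0,1)$ satisfying $\sum p_k=n$. Put

$$K=\sum\varepsilon_k,\qquad v_k=p_k(1-p_k),\qquad B^2=\sum v_k .$$

For real numbers $c_k$ with $\sum v_kc_k=0$ and $\sum v_kc_k^2=1$, put

$$Z=\sum c_k(\varepsilon_k-p_k),\qquad L=\sum v_k|c_k|^3 .$$

PROPOSITION 2.2. *If $L$ is less than a suitable positive absolute constant, then*

$$\sqrt{2\pi}\,B\,P(K=n)=e^{O(L)}, \tag{2.5}$$

$$\sup_z|P(Z\le z\mid K=n)-\Phi(z)|\le AL. \tag{2.6}$$

*Moreover, $\{1,\dots,N\}$ has a partition into sets $J_1,J_2$ with the following property. If $R=R_1+R_2$, where $R_j$ is a function of $(\varepsilon_k)_{k\in J_j}$, and $F,G:[0,\infty)\to[0,\infty)$ are nondecreasing, then*

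$$E\big[F(|R|)I\{|Z|\le G(|R|)\}\mid K=n\big]\le A\sum_{j=1}^2E\big[F(2|R_j|)\{G(2|R_j|)+L\}\big]. \tag{2.7}$$

The expectations on the right of (2.7) are unconditional, so they involve only independent variables.

**3. Proof of Proposition 2.1.** In Sections 3.1 and 3.2 we assume that $\delta\le\delta_0$, and that $\delta_0$ and $\eta$ are sufficiently small absolute constants. The other constants there do not depend on these two. Section 3.3 treats $\delta>\delta_0$. In both cases,

$$x/\omega\le x\delta\le\eta .$$

3.1. *The conjugate measure.* Define

$$w_k=\max\{1,|a_k|\}/\omega,\qquad u_k=\gamma(a_k^2-1)/n,\qquad y_k=a_k/\omega-xu_k/2 .$$

From $\sum a_k=0$ and $\sum a_k^2=N$ we obtain

$$xw_k\le\eta,\qquad pq\sum w_k\le2\omega,\qquad pq\sum w_k^2\le2,\qquad pq\sum w_k^3\le2\delta, \tag{3.1}$$

$$|u_k|\le w_k^2,\qquad |y_k|\le2w_k,\qquad \sum u_k=\sum y_k=0,\qquad pq\sum y_k^2=1+O(x\delta). \tag{3.2}$$

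Let $\kappa(\tau)=\log(q+pe^\tau)$. Then $\kappa'(0)=p$, $\kappa''=\kappa'(1-\kappa')$ and $|(\log\kappa'')'|=|1-2\kappa'|\le1$. Hence

$$e^{-|\tau|}\le\kappa''(\tau)/(pq)\le e^{|\tau|}. \tag{3.3}$$

For real $h$, the sum $\sum\kappa'(hy_k+\alpha)$ increases from $0$ to $N$ with positive derivative in $\alpha$. It therefore equals $n$ at a unique point $\alpha=\alpha(h)$, which is smooth in $h$ and vanishes at $h=0$. Set

$$\tau_k=hy_k+\alpha,\qquad p_k=\kappa'(\tau_k),\qquad v_k=\kappa''(\tau_k),\qquad \Lambda(h)=\sum\kappa(\tau_k)-n\alpha .$$

Under $P_h$, let the $\varepsilon_k$ be independent Bernoulli variables with means $p_k$. The indicators of the sampled units have the law $P_0(\,\cdot\mid K=n)$. On $\{K=n\}$ we may thus write $W=\sum a_k\varepsilon_k/\omega$, $U=\sum u_k\varepsilon_k$ and

$$Y:=\sum y_k\varepsilon_k=W-xU/2,\qquad \frac{dP_0}{dP_h}=e^{\Lambda(h)-hY}. \tag{3.4}$$

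LEMMA 3.1. *There is $h\in[0,2x]$ such that $\sum y_kp_k=x$. For this $h$,*

$$p_k-p=O(pq\,xw_k),\qquad v_k=pq\{1+O(xw_k)\}, \tag{3.5}$$

$$h=x+O(x^2\delta),\qquad \Lambda(h)-hx=-x^2/2+O(x^3\delta). \tag{3.6}$$

PROOF. First let $h\in[0,2x]$ be arbitrary. As $\sum(p_k-p)=0$, the $\tau_k$ are neither all positive nor all negative. Thus $|\alpha|\le h\max_k|y_k|$ and $|\tau_k|\le8\eta\le1$. By the mean value theorem,

$$0=\sum(p_k-p)=\sum\kappa''(\tilde\tau_k)(hy_k+\alpha),\qquad|\tilde\tau_k|\le1 .$$

So (3.3) gives $|\alpha|\le e^2hN^{-1}\sum|y_k|\le Ax/\omega$, whence $\tau_k=O(xw_k)$. Using (3.3) again, we get (3.5) and

$$p_k-p=pq\{hy_k+\alpha+O(x^2w_k^2)\}.$$

On differentiating $\Lambda$, the terms in $\alpha'$ cancel. By (3.1) and (3.2),

$$\Lambda'(h)=\sum y_kp_k=\sum y_k(p_k-p)=h+O(x^2\delta).$$

In particular, $\Lambda'(0)=0$ and $\Lambda'(2x)\ge x$. So $\Lambda'(h)=x$ for some $h\in[0,2x]$, and then $h=x+O(x^2\delta)$. Integration from $\Lambda(0)=0$ gives $\Lambda(h)=h^2/2+O(x^3\delta)$. Since $(h-x)^2=O(x^3\delta)$, (3.6) follows. □

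Fix this $h$, and put

$$\bar y=B^{-2}\sum v_ky_k,\qquad \sigma_h^2=\sum v_k(y_k-\bar y)^2,\qquad c_k=(y_k-\bar y)/\sigma_h .$$

By (3.1), (3.2) and (3.5),

$$B^2=\omega^2+O(x\omega),\qquad \sum v_ky_k=O(x),\qquad \sum v_ky_k^2=1+O(x\delta).$$

Consequently,

$$B/\omega=1+O(x\delta),\qquad \bar y=O(x/\omega^2),\qquad \sigma_h=1+O(x\delta).$$

In particular, $1/2\le\sigma_h\le2$ and $c_k=O(w_k)$, so $L\le A\delta$. Proposition 2.2 therefore applies under $P_h$. It also applies under $P_0$ with coefficients $a_k/\omega$, for which $B=\omega$ and $L=\delta$. Two uses of (2.5) give

$$P_h(K=n)/P_0(K=n)=e^{O((1+x)\delta)}.$$

On $\{K=n\}$ we have $Y-x=\sigma_hZ$. Write $E^*=E_h(\,\cdot\mid K=n)$ and $\lambda=h\sigma_h=x+O(x^2\delta)$. From (3.4) and (3.6), every event $H$ determined by the set of sampled units satisfies

$$P(H)=\exp\{-x^2/2+O((1+x)^3\delta)\}\;E^*\big[e^{-\lambda Z}I(H)\big]. \tag{3.7}$$

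3.2. *The case $\delta\le\delta_0$.* The functions $e^{-\lambda z}I(z>0)$ and $e^{-\lambda z}I(z\ge0)$ have total variation at most $2$. By (2.6) and integration by parts, their expectations under $E^*$ are $\psi(\lambda)+O(\delta)$. Since $(1+x)\delta\le\delta_0+\eta$ is small, (2.1) shows that both expectations equal

$$\psi(\lambda)\{1+O((1+x)\delta)\}=\psi(x)e^{O((1+x)^2\delta)}. \tag{3.8}$$

We also have

$$0\le1+U/2-\sqrt{1+U}=\tfrac12(\sqrt{1+U}-1)^2\le\tfrac12\min\{U^2,|U|\}. \tag{3.9}$$

Thus $\{Z>0\}=\{W>x(1+U/2)\}$ is contained in $\{W>x\sqrt{1+U}\}$, and (2.2) follows from (3.7) and (3.8).

For (2.3), it remains to consider

$$H=\{W\ge x\sqrt{1+U},\ Z<0\}.$$

This event is empty if $x=0$ or $\gamma=0$, so the proof is already complete in those cases. Otherwise let $R=x^2U$. On $H$, (3.9) gives $\sigma_h|Z|\le\frac x2\min\{U^2,|U|\}$, and hence

$$|Z|\le R^2/x^3,\qquad \lambda|Z|\le|R| .$$

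As $\sum u_k=0$, we may apply (2.7) with

$$R_j=x^2\sum_{k\in J_j}u_k(\varepsilon_k-p),\qquad F(r)=e^r,\qquad G(r)=r^2/x^3 .$$

Using $e^{2|r|}\le2\cosh3r$ and $r^2e^{2|r|}\le A(\cosh3r-1)$, we obtain

$$E^*\big[e^{-\lambda Z}I(H)\big]\le A\sum_{j=1}^2\big\{x^{-3}(E_h\cosh3R_j-1)+\delta\,E_h\cosh3R_j\big\}. \tag{3.10}$$

For $r=\pm3x^2u_k$ we have $|r|\le3x^2w_k^2\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$, together with (3.5), gives

$$E_he^{r(\varepsilon_k-p)}\le\exp\{|r||p_k-p|+r^2v_k\}\le\exp\{Apq\,x^3w_k^3\}.$$

By independence and (3.1), $E_h\cosh3R_j\le e^{Ax^3\delta}$. Since $e^z-1\le ze^z$, the right side of (3.10) is at most

$$A\delta e^{Ax^3\delta}\le A(1+x)\delta\,e^{Ax^3\delta}\psi(x).$$

Adding the contribution (3.8) of $\{Z\ge0\}$, we find

$$E^*\big[e^{-\lambda Z}I(W\ge x\sqrt{1+U})\big]\le\psi(x)e^{A(1+x)^3\delta}.$$

By (3.7), this proves (2.3).

3.3. *The case $\delta>\delta_0$.* Here $\delta_0$ is fixed, and we are free to decrease $\eta$. If $\eta\le\delta_0$, then $x\le\eta/\delta\le1$, and (2.3) holds because its right side exceeds $1$ for large $A$.

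To prove (2.2), let $m=\min\{n,N-n\}$. Then $m\le2\omega^2$, and $|S_n|$ is distributed as the absolute value of the sum of a sample of size $m$. By Theorem 4 of Hoeffding [8], the expectation of a continuous convex function of a sample sum does not decrease when the sampling is done with replacement. For independent centered variables $\zeta_j$, Rosenthal's inequality [18] states that

$$E\Big|\sum_j\zeta_j\Big|^3\le A\Big\{\Big(\sum_jE\zeta_j^2\Big)^{3/2}+\sum_jE|\zeta_j|^3\Big\}.$$

Therefore $E|W|^3\le A(m^{3/2}+m\beta_{3N})/\omega^3\le A\delta$. Also $EW=0$ and $EW^2=N/(N-1)\in[1,2]$. By the Cauchy–Schwarz inequality,

$$EW^+=\tfrac12E|W|\ge\frac{(EW^2)^2}{2E|W|^3}\ge\frac c\delta$$

for an absolute constant $c>0$. Let $D=W-x\sqrt{1+U}$ and take $\eta\le c/2$. Since $E\sqrt{1+U}\le1$, we have $ED^+\ge EW^+-x\ge c/(2\delta)$. As $D^+\le|W|$,

$$P(D>0)\ge\frac{(ED^+)^2}{EW^2}\ge\frac{c^2}{8\delta^2}\ge e^{-A\delta}.$$

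This gives (2.2) and completes the proof of Proposition 2.1. □

**4. Proof of Proposition 2.2.** We use two inequalities of Esseen. Let $\nu$ be a finite measure on the line, with Fourier transform $\hat\nu$, and let $T>0$. For every interval $\mathcal I$ of length $\ell\ge0$,

$$\nu(\mathcal I)\le A(\ell+1/T)\int_{-T}^T|\hat\nu(t)|\,dt \tag{4.1}$$

([15], Chapter III, Lemma 3). If $\nu$ is a probability measure, then

$$\sup_z|\nu((-\infty,z])-\Phi(z)|\le A\int_{-T}^T\frac{|\hat\nu(t)-e^{-t^2/2}|}{|t|}\,dt+\frac AT \tag{4.2}$$

([6], Section XVI.3).

We take $T=1/(36L)$ and work on the rectangle $Q=\{(t,s):|t|\le T,\ |s|\le\pi B\}$. Put

$$\xi_k=\varepsilon_k-p_k,\qquad g_k(\theta)=Ee^{i\theta\xi_k},\qquad \theta_k=tc_k+s/B,\qquad \rho^2=t^2+s^2 .$$

The conditions on the $c_k$ give

$$\sum v_kc_k\theta_k=t,\qquad B^{-1}\sum v_k\theta_k=s,\qquad \sum v_k\theta_k^2=\rho^2. \tag{4.3}$$

Hölder's inequality gives $1=\sum v_kc_k^2\le(LB)^{2/3}$, that is, $1/B\le L$.

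LEMMA 4.1. *Let $d_k=v_k(1-\cos\theta_k)\in[0,1/2]$. On $Q$,*

$$|g_k(\theta_k)|\le1-d_k,\qquad \sum d_k\ge\rho^2/24 .$$

PROOF. The first bound follows from $|g_k(\theta_k)|^2=1-2d_k$. For $|\theta|\le\pi$ and every real $y$,

$$12\{1-\cos(\theta+y)\}\ge(\theta+y)^2-18|y|^3 .$$

Indeed, if $|y|\le1$, this holds because $12(1-\cos u)\ge u^2$ for $|u|\le\pi+1$. If $|y|>1$, the right side is negative, because $(\pi+1)^2<18$. Take $\theta=s/B$ and $y=tc_k$, multiply by $v_k$ and sum. By (4.3),

$$12\sum d_k\ge\rho^2-18L|t|^3\ge\rho^2/2. \qquad □$$

PROOF OF (2.5) AND (2.6). Let $\phi(t,s)=\prod g_k(\theta_k)$. Taylor's formula gives $|g_k'(\theta)+v_k\theta|\le v_k\theta^2/2$ and $|g_k(\theta)-1|\le|\theta|/2$. Hence

$$|g_k'(\theta)+v_k\theta g_k(\theta)|\le v_k\theta^2 .$$

By (4.3),

$$\partial_t\phi+t\phi=\sum c_k\{g_k'(\theta_k)+v_k\theta_kg_k(\theta_k)\}\prod_{j\ne k}g_j(\theta_j),$$

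and $\partial_s\phi+s\phi$ is the same sum with $1/B$ in place of the factor $c_k$. By Lemma 4.1, each product over $j\ne k$ has modulus at most $2e^{-\rho^2/24}$. Moreover,

$$\sum v_k(|c_k|+1/B)\theta_k^2\le\rho^2\sum v_k(|c_k|+1/B)^3\le8L\rho^2 .$$

Therefore, on $Q$,

$$|\partial_t\phi+t\phi|+|\partial_s\phi+s\phi|\le ALe^{-\rho^2/25}. \tag{4.4}$$

If a function $f$ satisfies $|f'(t)+tf(t)|\le ALe^{-t^2/25}$ on an interval containing $0$, then integration of $(e^{t^2/2}f(t))'$ shows that, on this interval,

$$|f(t)-f(0)e^{-t^2/2}|\le AL|t|e^{-t^2/25}. \tag{4.5}$$

By (4.4), this applies both to $s\mapsto\phi(0,s)$ and to

$$f(t)=\frac1{\sqrt{2\pi}}\int_{-\pi B}^{\pi B}\phi(t,s)\,ds=\sqrt{2\pi}\,B\,E\big[e^{itZ}I(K=n)\big].$$

The last equality holds because $K-n=\sum\xi_k$ is an integer. The first application gives

$$f(0)=\frac1{\sqrt{2\pi}}\int_{-\pi B}^{\pi B}e^{-s^2/2}\,ds+O(L)=1+O(L),$$

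which is (2.5). In the second, divide (4.5) by $f(0)$ and use (4.2) to obtain (2.6). □

PROOF OF (2.7). For $J\subset\{1,\dots,N\}$, write

$$Z_J=\sum_{k\in J}c_k\xi_k,\qquad K_J=\sum_{k\in J}\varepsilon_k,\qquad \Gamma_J=\iint_Q\prod_{k\in J}|g_k(\theta_k)|\,dt\,ds .$$

Averaging over all subsets and using Lemma 4.1, we get

$$2^{-N}\sum_J\Gamma_J=\iint_Q\prod\frac{1+|g_k(\theta_k)|}2\,dt\,ds\le\iint_Qe^{-\rho^2/48}\,dt\,ds\le A .$$

So there is a partition $J_1,J_2$ with $\Gamma_{J_1}+\Gamma_{J_2}\le A$.

Let $J$ be either part, and let $m$ be any integer. By Fourier inversion in $K_J$, the measure $\nu=P(Z_J\in\cdot\,,\,K_J=m)$ satisfies

$$|\hat\nu(t)|\le\frac1{2\pi B}\int_{-\pi B}^{\pi B}\prod_{k\in J}|g_k(\theta_k)|\,ds .$$

Thus (4.1) gives, for every interval $\mathcal I$ of length $\ell$,

$$P(Z_J\in\mathcal I,\ K_J=m)\le A(\ell+L)/B. \tag{4.6}$$

Since $|R|\le2\max_j|R_j|$ and $F,G$ are nondecreasing,

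$$F(|R|)I\{|Z|\le G(|R|),\,K=n\}\le\sum_{j=1}^2F(2|R_j|)I\{|Z|\le G(2|R_j|),\,K=n\}.$$

In the $j$th term, condition on $(\varepsilon_k)_{k\in J_j}$, and let $J$ be the other part. Then $R_j$ is fixed. The indicator prescribes the value of $K_J$ and confines $Z_J$ to an interval of length $2G(2|R_j|)$. By independence and (4.6), this term has expectation at most

$$AB^{-1}E\big[F(2|R_j|)\{G(2|R_j|)+L\}\big].$$

Dividing by $P(K=n)$ and using (2.5) proves (2.7). □
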